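# Optimal Decentralized Optimization over Networks: A Flow–Cut Theorem for Time and Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—This work determines, on every network and up to a polylogarithmic factor, how the time needed for consensus optimization trades off against communication. The network may contain any number of fusion centers, its links may have arbitrary latencies, and its message counts may obey any convex budget. For $N$ agents with smooth, strongly convex costs, the optimal time is given by a formula involving only unit flows between two groups of agents. The lower bound holds for all randomized protocols with messages of polynomial length, without span or oracle restrictions. It is matched within $O(\log^4N)$ by one iteration that ignores the topology, routed through a hierarchy of virtual fusion centers. In particular, when all links are alike, one protocol is nearly optimal in both rounds and messages, on every graph.

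## I. INTRODUCTION

Networked agents can minimize a sum of private costs by reporting to a fusion center (FC) or by talking to their neighbors. The first option can overload the center, and the second can be slow. Ma, Nikolakopoulos and Giannakis [1] combined the two in hybrid consensus ADMM, which accommodates several dedicated FCs as well as virtual FCs hosted by ordinary nodes. Their goal was the best compromise between communication overhead and speed. They bounded the rate of their method, placed the FCs heuristically, and explored the compromise numerically.

This leaves open which compromises are possible at all. Given a network and a limit on the use of its links, how fast can *any* method be, and where should fusion take place?

### A. Our Contributions

(i) *A characterization.* The optimal time to accuracy $\epsilon$ is $\Phi^\star\ln(1/\epsilon)$ up to a factor $O(\log^4N)$. Here $\Phi^\star$ is a flow quantity determined by the network, the budget and the condition number $\kappa$ (Theorem 1). For $\kappa\ge N$, it expresses one requirement: any two groups of $m$ agents must be able to hold a conversation of about $\sqrt{\kappa m/N}\ln(1/\epsilon)$ turns.

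(ii) *An information-theoretic converse.* The lower bound allows unlimited local computation, arbitrary coding, randomization, and schedules that depend on the data.

(iii) *Separation of optimization from routing.* One fixed iteration can be routed to match any competing protocol within $O(\log^4N)$, in time and in the load of every link simultaneously.

(iv) *Consequences for hybrid designs.* If the price of each link equals its latency, time and total price can be nearly minimized together (Corollary 1). An FC of limited capacity does create a trade-off, which we compute for the worst connected graph (Corollary 2).

### B. Related Work

Optimal round complexities in terms of the diameter or spectral gap appear in [2], [4]. They leave traffic unconstrained, and their lower bounds concern span methods. Our hard instance starts from the device, used in [2], [3], of splitting Nesterov's chain function between two groups.

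Algorithms for semi-decentralized and hierarchical networks are given in [5]–[7], and capped participation on a star is studied in [8]. Tyurin [9] studies optimal times on graphs with given link bandwidths; our model instead has latencies and charges per message. We know of no published characterization of the joint region of time and link loads for the present problem.

On a star, the problem resembles finite-sum optimization [10], [11]. Our iteration combines the negative momentum of Katyusha [10] with nested snapshots in the spirit of [12].

Optimality on every topology has been studied for combinatorial tasks in [13], [14]. The tolls below are a form of the moving cuts in [13], and our two-party simulation follows the pattern of [15]. The pointer-chasing argument, which we reproduce in the form needed, is from [16], [21]. We also use mixtures of latency and price [17] and ball growing [18].

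### C. Outline and Notation

Section II gives the model, Section III the iteration, and Section IV the main theorem. Section V treats FC selection and applications, and Section VI concludes. Longer proofs are in the appendices.

**Notation.** Vectors are bold, norms are Euclidean, $y_+:=\max\{y,0\}$, and $\Lambda:=\log_2N$. The constant $C$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## II. PRELIMINARIES

The agents seek

$$\mathbf x^\star:=\arg\min_{\mathbf x\in\mathbb R^l}\ \frac1N\sum_{i=1}^Nf_i(\mathbf x).$$

**Assumption 1** (Network). The graph $\mathcal G$ is undirected and connected, with $M$ links. Link $e$ has integer latency $\tau_e\ge1$. Among the vertices, $N\ge2$ are agents. The others are dedicated FCs and hold no cost.

**Assumption 2** (Curvature). Each $f_i$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\sigma\ge2$.

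**Assumption 3** (Scale). Each $\|\nabla f_i(\mathbf 0)\|\le\sigma$. Hence $\|\mathbf x^\star\|\le1$.

### A. Protocols and budgets

All vertices know the network and the parameters, and share a random seed. Agent $i$ knows $f_i$ entirely. In each time slot, a vertex may compute anything and may send one message over each incident link. The message arrives $\tau_e$ slots later and has $l^2$ bits; any larger polynomial gives the same results. A run ends once every agent has output an estimate.

A *budget* is a nonempty convex set $\mathcal B\subseteq\mathbb R_+^M$ of message rates, closed under decreasing coordinates. It can describe separate link limits, FC capacities, a total price, or any combination of these.

A time $T$ is *achievable* if, for all large $l$, some protocol satisfies the following on every instance:

- the expected duration is at most $T$;
- the vector of expected message counts lies in $T\mathcal B$;
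- each agent's output obeys $\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\le\epsilon$.

Let $T^\star(\epsilon)$ be the infimum of the achievable times.

### B. Transit times

Fix rates $\boldsymbol\nu\ge\mathbf 0$ and disjoint sets of agents $\mathcal S,\mathcal S'$. A *unit flow* $\mathbf a\in\mathbb R_+^M$ is a convex combination of indicator vectors of paths from $\mathcal S$ to $\mathcal S'$. With $0/0:=0$, the *transit time* is

$$\Theta_{\boldsymbol\nu}(\mathcal S,\mathcal S'):=\min_{\mathbf a}\Big\{\sum_e\tau_ea_e+\max_e\frac{a_e}{\nu_e}\Big\}.\tag{1}$$

This is the time needed to ship one unit of fluid as a flow over time [19].

For *tolls* $\mathbf c\ge\mathbf 0$, let $d_{\mathbf c}$ denote distance under the link lengths $\tau_e+c_e$. The minimax theorem gives the dual form

$$\Theta_{\boldsymbol\nu}(\mathcal S,\mathcal S')=\sup\{d_{\mathbf c}(\mathcal S,\mathcal S'):\ \mathbf c\ge\mathbf 0,\ \boldsymbol\nu^\top\mathbf c\le1\}.\tag{2}$$

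Finally, define

$$\gamma_m:=\ln\Big(1+\sqrt{\frac N{\kappa m}}\Big),\qquad
\Phi(\boldsymbol\nu):=\max_{\substack{|\mathcal S|=|\mathcal S'|=m\ge1\\ \mathcal S\cap\mathcal S'=\emptyset}}\frac{\Theta_{\boldsymbol\nu}(\mathcal S,\mathcal S')}{\gamma_m},\qquad
\Phi^\star:=\inf_{\boldsymbol\nu\in\mathcal B}\Phi(\boldsymbol\nu),\tag{3}$$

where the maximum also ranges over $m$. We will use $\gamma_m\le\min\{\sqrt{N/(\kappa m)},\ln N\}$.

## III. MULTILEVEL FUSION

The iteration consults small random groups often and large groups rarely: $4^j$ agents once every $2^j$ steps.

### A. Algorithm

Let $\phi_i:=f_i-\frac\sigma2\|\cdot\|^2$ and $\phi:=\frac1N\sum_i\phi_i$. Set

$$J:=\lceil\log_4\min\{N,\kappa\}\rceil,\qquad\alpha_j:=4\sqrt\kappa\,2^{-j},\qquad\alpha:=1+\sum_{j=0}^J\alpha_j.$$

An epoch has $R$ steps, where $R$ is the least multiple of $2^J$ with $R\ge8(J+1)\sqrt\kappa$. Thus $1\le J\le\Lambda$ and $R=O(\Lambda\sqrt\kappa)$.

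For $0\le j\le J$, divide the steps into consecutive *$j$-blocks* of length $2^j$. Let $\mathbf x_t^j$ and $\mathbf p_t^j$ be the averages of the iterates $\mathbf x$ and $\mathbf p$ over the $j$-block preceding the one that contains $t$. In the first $j$-block they equal $\mathbf x_0$ and $\mathbf p_0$. In particular, $\mathbf x_t^0=\mathbf x_{t-1}$.

---

**Algorithm 1:** One epoch of multilevel fusion

**Input:** $(\mathbf x_0,\mathbf p_0)$. For $t=1,\dots,R$:

1. Set $\mathbf q_t=\alpha^{-1}(\mathbf x_{t-1}+\sum_j\alpha_j\mathbf p_t^j)$. Write $\mathbf r^0=\mathbf q_t$ and $\mathbf r^j=\mathbf p_t^j$ for $j\ge1$.
2. For each $j<J$ such that $t$ starts a $j$-block, draw $4^j$ agents independently and uniformly. Reset $\mathbf g^j$ to their mean of $\nabla\phi_i(\mathbf r^j)-\nabla\phi_i(\mathbf r^{j+1})$.
3. If $t$ starts a $J$-block, reset $\mathbf g^J=\nabla\phi(\mathbf r^J)$.
4. Set $\mathbf x_t=\alpha^{-1}\sum_j(\alpha_j\mathbf x_t^j-\mathbf g^j/\sigma)$ and $\mathbf p_t=\mathbf q_t+(\mathbf x_t-\mathbf x_{t-1})/\alpha$.

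**Output:** the averages $(\bar{\mathbf x},\bar{\mathbf p})$ over the $R$ steps, which start the next epoch.

---

### B. Key relation

Let $D(\mathbf u,\mathbf v):=\phi(\mathbf u)-\phi(\mathbf v)-\langle\nabla\phi(\mathbf v),\mathbf u-\mathbf v\rangle$, and consider the convex potential

$$V(\mathbf x,\mathbf p):=\tfrac\sigma2\|\mathbf x-\mathbf x^\star\|^2+D(\mathbf p,\mathbf x^\star).$$

**Lemma 1.** *Algorithm 1 satisfies $\mathbb EV(\bar{\mathbf x},\bar{\mathbf p})\le\frac12V(\mathbf x_0,\mathbf p_0)$.*

*Proof.* See Appendix A. □

Since $V(\mathbf 0,\mathbf 0)\le L/2$, running $\lceil\log_2(2\kappa/\epsilon)\rceil$ epochs from zero gives mean-square error at most $\epsilon/2$.

## IV. OPTIMAL RATE ANALYSIS

**Theorem 1.** *Under Assumptions 1–3, for every budget $\mathcal B$ and every $0<\epsilon\le(\kappa M)^{-64}$,*

$$\frac1{128}\,\Phi^\star\ln\frac1\epsilon\ \le\ T^\star(\epsilon)\ \le\ C\Lambda^4\,\Phi^\star\ln\frac1\epsilon.\tag{4}$$

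*The upper bound is attained by a routing of Algorithm 1 in which each message holds at most two vectors.*

The lower bound is proved in Appendix D.

### A. Achievability

Fix $\boldsymbol\nu\in\mathcal B$ with $\Phi:=\Phi(\boldsymbol\nu)<\infty$. Although (3) concerns only two groups at a time, it allows many random agents to be connected at once, quickly and within budget.

**Lemma 2.** *Draw $b$ terminals independently and uniformly from the agents, where $2\le b\le N$. Let $H=C\Lambda^2\Phi\sqrt{b/\kappa}$. Some randomized rule selects a connected subgraph containing the terminals so that:*

*(a) the largest latency between two terminals within the subgraph has expectation at most $H$;*

*(b) each link $e$ is selected with probability at most $H\nu_e$.*

*If all agents are terminals, the same holds with $H=C\Lambda^2\Phi\gamma_1$.*

*Proof.* See Appendix C. □

*Proof of the upper bound in (4).* Each step is run by a coordinator, drawn independently and uniformly from the agents. To reset $\mathbf g^j$, apply Lemma 2 to the coordinator and the agents concerned. For $j<J$ there are $4^j+1\le N$ terminals. Within the selected subgraph, take a tree of shortest paths from the coordinator to the terminals. The query points travel down the tree and partial sums travel up. This *poll* has expected duration at most $2H$ and expected load at most $2H\nu_e$ on link $e$.

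After each step, the state of $O(J)$ vectors passes to the next coordinator through $O(J)$ polls with $b=2$. A last poll distributes the output. Polls run one after another, and their routing does not affect the iterates.

It remains to add up the values of $H$. Averaged over an epoch, each level $j<J$ contributes $O(\Lambda^2\Phi/\sqrt\kappa)$ per step. The hand-over contributes $O(\Lambda^3\Phi/\sqrt\kappa)$ per step. So does level $J$, because $\gamma_1\le\Lambda2^J/\sqrt\kappa$ in both cases $N\le\kappa$ and $N>\kappa$. An epoch therefore totals $O(\Lambda^4\Phi)$. For some $T=O(\Lambda^4\Phi\ln(1/\epsilon))$, the run has expected duration at most $T$ and expected loads at most $T\boldsymbol\nu$.

Finally, round each transmitted entry to a multiple of $1/l$. The number of operations, their Lipschitz constants and the norms of all vectors are bounded independently of $l$. With constants independent of $l$, messages thus have $O(l\log l)$ bits and the output moves by $O(l^{-1/2})$. For large $l$, the protocol meets both the message length and the accuracy. Taking the infimum over $\boldsymbol\nu$ completes the proof. □

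### B. Link-by-link optimality

*Remark 1.* Suppose some protocol achieves time $T$ with expected loads at most $n_e$. Apply (4) with $\mathcal B=\{\boldsymbol\nu\ge\mathbf 0:\nu_e\le n_e/T\}$. Algorithm 1 can then be routed in time $O(\Lambda^4)T$, with load $O(\Lambda^4)n_e$ on every link.

*Remark 2.* The loads also concentrate. A step uses each link $O(\Lambda)$ times, and the traffic of steps of equal parity is independent. By the Chernoff bound, with probability at least $1-\eta$ every link carries $O(T\nu_e+\Lambda\ln(2M/\eta))$ messages.

## V. GRAPH-AWARE FUSION

### A. Selecting the virtual FCs

The subgraphs in Lemma 2 are built around hosts at which partial sums merge. Fix tolls $\mathbf c\ge\mathbf 0$ with $\boldsymbol\nu^\top\mathbf c\le1$ and a size $1\le m\le N$. Put $h:=\Phi\gamma_m$ and $\rho:=2h\Lambda$.

---

**Algorithm 2:** Greedy selection of hosts

**Input:** an integer scale $\lambda\ge1$. Distances are measured by $d_{\lambda\mathbf c}$.

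Let $\mathcal X$ contain all agents. While some $v\in\mathcal X$ has at least $m$ members of $\mathcal X$ within distance $\rho$:

1. Make $v$ a host, and call those members its cluster.
2. Delete from $\mathcal X$ all agents within distance $2h$ of the cluster.

**Output:** the set $\mathcal H_\lambda$ of hosts.

---

**Lemma 3.** *In the metric $d_{\lambda\mathbf c}$:*

*(a) $|\mathcal H_\lambda|<2\lambda$;*

*(b) fewer than $8\lambda m$ agents are farther than $2\rho$ from $\mathcal H_\lambda$;*

*(c) every member of $\mathcal H_{2\lambda}$ is within $3\rho$ of $\mathcal H_\lambda$.*

*Proof.* See Appendix B. □

Doubling the scale thus allows twice as many hosts and halves the bound on the toll for reaching one.

### B. When speed costs no extra communication

The experiments in [1] count all transfers equally. Under this accounting, with unit latencies, the next result shows that rounds and messages are essentially never in conflict.

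**Corollary 1.** *Let a message on link $e$ have price $\tau_e$, and let $\epsilon$ be as in Theorem 1. Suppose time $T_1$ is achievable at some expected price, and expected price $P_2$ is achievable in some time $T_2$. Then one protocol achieves time $O(\Lambda^4)T_1$ at expected price $O(\Lambda^4)P_2$.*

*Proof.* Apply Theorem 1 to $\mathcal B=\mathbb R_+^M$ and to $\mathcal B=\{\boldsymbol\nu\ge\mathbf 0:\sum_e\tau_e\nu_e\le P_2/T_2\}$. This gives two routings of the *same* polls.

For each poll, consider the largest latency from its coordinator to a terminal, and the least length of a tree connecting its terminals. By the first routing, the former quantities sum to $O(\Lambda^4)T_1$ in expectation. By the second, the latter sum to $O(\Lambda^4)P_2$.

Every rooted finite metric has a spanning tree that stretches root distances by at most 3 and weighs at most twice the minimum spanning tree [20]. On the terminals, the minimum spanning tree weighs at most twice the least connecting tree in $\mathcal G$. Routing each poll along the tree from [20] gives both bounds. □

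### C. Trade-off with a dedicated FC

Let the agents form a connected graph with unit latencies and rate limit $\mu\in(0,1]$ per link. Add an FC with unit-latency links to all agents, whose rates may total at most $K\in[1,N]$.

**Corollary 2.** *Let $\kappa\ge N$ and $W:=\min\{N/K,\ \sqrt{N/K}+1/\mu\}$. Then $\Phi^\star=O(\sqrt{\kappa(1+W/K)})$, and this order is exact when the agents form a line.*

*Proof.* Here $1/\gamma_m$ has order $\sqrt{\kappa m/N}$. Give each FC link rate $K/N$. Joining uniform members of $\mathcal S$ and $\mathcal S'$ through the FC yields $\Theta\le2+N/(Km)$.

Alternatively, fix one member of each set, and reach the FC through a uniform choice among its $r=\lceil\sqrt{N/K}\rceil$ nearest agents in the local graph. This yields $\Theta\le2r+1/\mu+2N/(Kr)$. Hence $\Theta=O(\min\{W,1+N/(Km)\})$. The upper bound follows from $\sqrt{m/N}\min\{W,N/(Km)\}\le\sqrt{W/K}$.

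On the line, take any admissible rates. The choice $m=\lfloor N/2\rfloor$ gives $\Phi=\Omega(\sqrt\kappa)$, so assume $W\ge6K$. Let $m=\lfloor N/(KW)\rfloor\in[1,N/6]$. Some interval of $3m$ agents has total FC rate at most $6Km/N\le6/W$. Let $\mathcal S$ be its middle third, and choose $\mathcal S'$ outside the interval.

Put toll $W/12$ on the interval's FC links and toll $1/(4\mu)$ on its boundary links. These tolls are feasible in (2), so $\Theta\ge\min\{W/12,\ m+1/(4\mu)\}$. Either $1/\mu\ge W/2$, or $\sqrt{N/K}\ge W/2$ and hence $m\ge W/8$. In both cases $\Theta\ge W/12$, which gives $\Phi=\Omega(\sqrt{\kappa W/K})$. □

For $K=\mu=1$, the line alone has $\Phi^\star$ of order $N\sqrt\kappa$, and the FC alone has order $\sqrt{N\kappa}$. Together they attain $N^{1/4}\sqrt\kappa$. This gain persists when local links are used in only a fraction $N^{-1/2}$ of the slots.

## VI. CONCLUSION AND FUTURE WORK

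Up to $O(\log^4N)$, flows between pairs of groups determine all achievable combinations of time and link loads, at high accuracy and in high dimension. It remains open how much of this factor is necessary. Our budgets constrain message totals and permit bursts. Instantaneous limits on every link, budgets in bits, directed links and unknown topologies are not covered.

## APPENDIX A: PROOF OF LEMMA 1

Put $\psi:=D(\cdot,\mathbf x^\star)$, $E(\mathbf x):=\frac\sigma2\|\mathbf x-\mathbf x^\star\|^2$ and $D_t^j:=D(\mathbf p_t^j,\mathbf q_t)$. Steps 1 and 4 give

$$\alpha(\mathbf p_t-\mathbf q_t)=(\mathbf x_t-\mathbf q_t)+\sum_j\alpha_j(\mathbf p_t^j-\mathbf q_t).$$

Apply the $L$-smoothness of $\psi$ at $\mathbf q_t$. Then use the identity $\psi(\mathbf q_t)+\langle\nabla\psi(\mathbf q_t),\mathbf u-\mathbf q_t\rangle=\psi(\mathbf u)-D(\mathbf u,\mathbf q_t)$ at $\mathbf u=\mathbf x^\star$ and at each $\mathbf u=\mathbf p_t^j$. This gives

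$$\alpha\psi(\mathbf p_t)\le\langle\nabla\psi(\mathbf q_t),\mathbf x_t-\mathbf x^\star\rangle+\sum_j\alpha_j[\psi(\mathbf p_t^j)-D_t^j]+\frac L{2\alpha}\|\mathbf x_t-\mathbf x_t^0\|^2.\tag{5}$$

For $j<J$, the points $\mathbf r^j,\mathbf r^{j+1}$ are constant within a $j$-block. Let $\boldsymbol\xi_t^j:=\mathbf g^j-\nabla\phi(\mathbf r^j)+\nabla\phi(\mathbf r^{j+1})$. Telescoping gives $\sum_j\mathbf g^j=\nabla\phi(\mathbf q_t)+\sum_{j<J}\boldsymbol\xi_t^j$. Since $\nabla\phi(\mathbf x^\star)=-\sigma\mathbf x^\star$, step 4 reads

$$\nabla\psi(\mathbf q_t)=-\sigma(\mathbf x_t-\mathbf x^\star)-\sigma\sum_j\alpha_j(\mathbf x_t-\mathbf x_t^j)-\sum_{j<J}\boldsymbol\xi_t^j.$$

Substitute this into (5), using

$$\sigma\langle\mathbf x_t-\mathbf x_t^j,\mathbf x_t-\mathbf x^\star\rangle=E(\mathbf x_t)-E(\mathbf x_t^j)+\tfrac\sigma2\|\mathbf x_t-\mathbf x_t^j\|^2$$

and $L/(2\alpha)\le\sigma\alpha_0/4$. With $V_t:=V(\mathbf x_t,\mathbf p_t)$ and $V_t^j:=V(\mathbf x_t^j,\mathbf p_t^j)$, we obtain

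$$V_t+\sum_j\alpha_j(V_t-V_t^j)\le-\sum_j\alpha_j\Big[\frac\sigma4\|\mathbf x_t-\mathbf x_t^j\|^2+D_t^j\Big]-\sum_{j<J}\langle\boldsymbol\xi_t^j,\mathbf x_t-\mathbf x^\star\rangle.\tag{6}$$

Given the history before its block, $\boldsymbol\xi_t^j$ has mean zero and $\mathbf x_t^j$ is fixed. Therefore

$$-\mathbb E\langle\boldsymbol\xi_t^j,\mathbf x_t-\mathbf x^\star\rangle=-\mathbb E\langle\boldsymbol\xi_t^j,\mathbf x_t-\mathbf x_t^j\rangle\le\frac{\sigma\alpha_j}4\mathbb E\|\mathbf x_t-\mathbf x_t^j\|^2+\frac{\mathbb E\|\boldsymbol\xi_t^j\|^2}{\sigma\alpha_j}.$$

Convexity and smoothness give $\frac1N\sum_i\|\nabla\phi_i(\mathbf u)-\nabla\phi_i(\mathbf v)\|^2\le2LD(\mathbf u,\mathbf v)$. Comparing both query points with $\mathbf q_t$ then yields

$$\mathbb E\|\boldsymbol\xi_t^j\|^2\le\frac{4^{-j}}N\sum_i\mathbb E\|\nabla\phi_i(\mathbf r^j)-\nabla\phi_i(\mathbf r^{j+1})\|^2\le4^{1-j}L\,\mathbb E(D_t^j+D_t^{j+1}).$$

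As $4^{1-j}L/(\sigma\alpha_j)=\alpha_j/4$, each $D_t^j$ receives total coefficient at most $3\alpha_j/4$. The right side of (6) therefore has nonpositive expectation.

By convexity, the sum of $V_t^j$ over any $j$-block but the first is at most the sum of $V_t$ over the preceding block. Thus $\sum_t(V_t-V_t^j)\ge-2^jV_0$. Summing (6) gives $\mathbb E\sum_tV_t\le4(J+1)\sqrt\kappa\,V_0\le RV_0/2$. Jensen's inequality finishes the proof. □

## APPENDIX B: PROOF OF LEMMA 3

By (2) and (3), any two sets of at least $m$ agents satisfy

$$d_{\mathbf c'}(\mathcal S,\mathcal S')\le\Phi\gamma_m\quad\text{whenever }\mathbf c'\ge\mathbf 0,\ \boldsymbol\nu^\top\mathbf c'\le1.\tag{7}$$

*Packing.* We claim that if $k$ sets of at least $m$ agents are pairwise more than $2h$ apart in $d_{\lambda\mathbf c}$, then $k<2\lambda$. Assume $k\ge2$. Let $\mathcal U_a$ contain all vertices within distance $h$ of the $a$-th set. These neighborhoods are disjoint.

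Let $\mathbf c^a$ equal $\lambda\mathbf c$ on links touching $\mathcal U_a$, and zero elsewhere. A path from the $a$-th set to another must leave $\mathcal U_a$, so its length with tolls $\mathbf c^a$ exceeds $h$. By (7), $\boldsymbol\nu^\top\mathbf c^a>1$. Each link touches at most two neighborhoods, so $k<\sum_a\boldsymbol\nu^\top\mathbf c^a\le2\lambda$.

*(a)* Apply the claim to the clusters.

*(b)* Deleted agents are within $\rho+2h\le2\rho$ of a host, so it suffices to bound the size of the final set $\mathcal X$. Pick $v\in\mathcal X$. Take the least integer $a\ge0$ for which the ball of radius $2h(a+1)$ about $v$ has at most twice as many remaining agents as the ball of radius $2ha$. Then $a\le\Lambda$. Keep the inner ball as a piece, remove the outer ball, and repeat on what remains.

The pieces cover at least half of $\mathcal X$ and are more than $2h$ apart. Each has fewer than $m$ agents, because Algorithm 2 has stopped. Merge them into groups with sizes in $[m,2m)$, leaving fewer than $m$ agents over. The claim allows at most $2\lambda-1$ groups. Hence $|\mathcal X|/2<4\lambda m$.

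*(c)* The cluster of $v\in\mathcal H_{2\lambda}$ also lies within $\rho$ of $v$ in $d_{\lambda\mathbf c}$. One of its members must have been deleted at scale $\lambda$, or the loop would have continued. That member is within $2\rho$ of $\mathcal H_\lambda$. □

## APPENDIX C: PROOF OF LEMMA 2

*Reduction to one toll vector.* It suffices to find, for each $\mathbf c\ge\mathbf 0$ with $\boldsymbol\nu^\top\mathbf c\le1$, a rule that satisfies (a) and has expected total toll at most $H$.

Indeed, the vectors $\mathbf z$ of link probabilities of rules satisfying (a) form a compact convex set. If none obeys $\mathbf z\le H\boldsymbol\nu$, separation gives $\mathbf c\ge\mathbf 0$ with $\min_{\mathbf z}\mathbf c^\top\mathbf z>H\boldsymbol\nu^\top\mathbf c$. After rescaling, $\boldsymbol\nu^\top\mathbf c\le1$ and $\min_{\mathbf z}\mathbf c^\top\mathbf z>H$, a contradiction.

*A root.* Fix $\mathbf c$ and put $s:=\Phi/\sqrt\kappa$. Run Algorithm 2 with $\lambda=1$ and size $m_0=\max\{1,\lfloor N/8\rfloor\}\ge N/16$. It returns a host $o$, trivially if $m_0=1$ and by Lemma 3(b) otherwise. Its cluster has radius at most $8\Lambda s$.

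Let $y_r$ be the $r$-th largest value of $d_{\mathbf c}(o,i)$ among the agents. Applying (7) to the cluster and the $r$ farthest agents gives

$$y_r\le8\Lambda s+\Phi\gamma_{\min\{r,m_0\}}\le12\Lambda s\sqrt{N/r}.\tag{8}$$

*The subgraph.* Now take $m=\lfloor N/b\rfloor$, so that $\rho$ and $y_m$ are $O(\Lambda s\sqrt b)$. Use the at most $\Lambda+1$ scales $\lambda=1,2,4,\ldots\le b$. A path of $d_{\lambda\mathbf c}$-length $y$ has latency at most $y$ and toll at most $y/\lambda$. Take the union of the following paths.

1. For consecutive scales, join each member of $\mathcal H_{2\lambda}$ to $\mathcal H_\lambda$. By Lemma 3, each path has latency at most $3\rho$, and the tolls total at most $12\rho$ per scale.
2. Join the member of $\mathcal H_1$, if there is one, to $o$. Its cluster has at least $m$ agents, so latency plus toll is at most $\rho+y_m$.
3. Join each terminal to $\mathcal H_\lambda$ for the largest scale at which its distance is at most $2\rho$, if such a scale exists. The expected number of terminals using scale $\lambda$ is at most $16\lambda$. This follows from Lemma 3(b) at scale $2\lambda$, or from $b<2\lambda$ at the top scale. The expected toll is thus at most $32\rho$ per scale.
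4. Join any remaining terminal directly to $o$. Fewer than $8m$ agents are of this kind. By (8), the expected sum of latencies and tolls is at most $\frac bN\cdot24\Lambda s\sqrt{8Nm}=O(\Lambda s\sqrt b)$.

The expected total toll and the expected largest latency from a terminal to $o$ are both $O(\Lambda^2s\sqrt b)$, as required.

When all agents are terminals, take $b=N$ and $m=1$. Algorithm 2 then deletes every agent, so items 1 and 3 already connect all agents to the member of $\mathcal H_1$. The same counts bound latency and toll by $O(\Lambda\rho)=O(\Lambda^2\Phi\gamma_1)$. □

## APPENDIX D: PROOF OF THE LOWER BOUND IN THEOREM 1

Normalize $\sigma=1$. Let $T$ be achievable and let $0<\Phi'<\Phi^\star$.

**Step 1: A few pairs defeat every allocation.** For each pair in (3), consider the set

$$\{\boldsymbol\nu\in\mathcal B:\Theta_{\boldsymbol\nu}(\mathcal S,\mathcal S')\le\Phi'\gamma_m\}.$$

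It is convex: by (2), it is cut out of $\mathcal B$ by the conditions $\boldsymbol\nu^\top\mathbf c>1$, one for each $\mathbf c$ with $d_{\mathbf c}(\mathcal S,\mathcal S')>\Phi'\gamma_m$. These finitely many sets have empty intersection. By Helly's theorem, so do at most $M+1$ of them. We give each of the corresponding pairs its own coordinates and an independent random function of those coordinates.

**Step 2: The function for one pair.** Put $\beta:=(M+1)^{-1/2}$ and $k:=\lfloor\ln(1/\epsilon)/(16\gamma_m)\rfloor$. Since $\gamma_m\le\ln N\le\ln(\kappa M)$, we have $k\ge4$ and

$$k-1\ge\frac{\ln(1/\epsilon)}{32\gamma_m}.\tag{9}$$

Fix $0<\delta\le1/2$ with $4\kappa k\delta\le\epsilon$. The variable is $\mathbf x=(\mathbf x_0,\dots,\mathbf x_k)$, with blocks of a dimension $l'$ proportional to $l$. By Hoeffding's inequality for random signs, there are $n=\lfloor e^{\delta^2l'/4}\rfloor$ unit vectors $\mathbf u_v\in\mathbb R^{l'}$ whose pairwise inner products have magnitude at most $\delta$.

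Draw independent uniform maps $\pi_1,\dots,\pi_k$ from $\{1,\dots,n\}$ to itself. Set $v_0=1$ and $v_j=\pi_j(v_{j-1})$. Let $\mathcal C$ be the polyhedron defined by

$$\langle\mathbf u_{\pi_j(v)},\mathbf x_j\rangle\ge\langle\mathbf u_v,\mathbf x_{j-1}\rangle-2\delta\quad\text{for all }v\text{ and all even }j\ge2.$$

Define $\mathcal C'$ likewise with odd $j$. Both polyhedra contain $\mathbf 0$.

Every agent receives $\frac12\|\mathbf x\|^2-\beta\langle\mathbf u_1,\mathbf x_0\rangle$. Agents in $\mathcal S$ add $\frac{\kappa-1}2\operatorname{dist}^2(\mathbf x,\mathcal C)$, and agents in $\mathcal S'$ add $\frac{\kappa-1}2\operatorname{dist}^2(\mathbf x,\mathcal C')$. Sum over the pairs, with $\frac12\|\cdot\|^2$ on unused coordinates. Half a squared distance to a closed convex set is convex and 1-smooth, so Assumptions 2 and 3 hold.

**Step 3: The minimizer reveals $v_k$.** Let $F$ be the average cost on this pair's coordinates, and in this step write $\mathbf x^\star$ for its minimizer. With $w:=(\kappa-1)m/N$ and $t_j:=\langle\mathbf u_{v_j},\mathbf x_j\rangle$, define

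$$F_0(\mathbf x):=\tfrac12\|\mathbf x\|^2-\beta t_0+\frac w4\sum_{j=1}^k(t_{j-1}-t_j)_+^2.$$

Differentiation shows that $F_0$ is minimized by $\mathbf x^\circ=(s_j\mathbf u_{v_j})_j$, where

$$s_j\propto\cosh\big(\theta(k+\tfrac12-j)\big),\qquad\sum_js_j=\beta,\qquad\cosh\theta=1+1/w,\quad\theta>0.$$

For $a:=\sqrt{N/(\kappa m)}$, we have $a^2\le1/w\le2a^2$. Hence $1+a\le e^\theta\le(1+a)^4$. Since $s_{j-1}\le e^\theta s_j$, it follows that

$$s_k\ge\beta(1-e^{-\theta})e^{-\theta k}\ge\frac{\epsilon^{1/4}}{2\sqrt{\kappa(M+1)}}>6\sqrt\epsilon.\tag{10}$$

In $\mathbf x^\circ$, replace $s_{j-1}$ and $s_j$ by their mean for every even $j\ge2$. The result lies in $\mathcal C$. Indeed, the constraint for $v=v_{j-1}$ holds, and every other constraint has left side at least $-\delta$ and right side at most $-\delta$. The same argument applies to $\mathcal C'$, so $F(\mathbf x^\circ)\le F_0(\mathbf x^\circ)$.

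Conversely, keep only the constraints with $v=v_{j-1}$. Within each polyhedron their normals are orthogonal, so

$$\operatorname{dist}^2(\mathbf x,\mathcal C)+\operatorname{dist}^2(\mathbf x,\mathcal C')\ge\tfrac12\sum_{j=1}^k(t_{j-1}-t_j-2\delta)_+^2.$$

Thus $F\ge F_0-2wk\delta$ on the unit ball. Strong convexity of $F_0$ now gives $\|\mathbf x^\star-\mathbf x^\circ\|^2\le4wk\delta\le\epsilon$.

The points $s_k\mathbf u_v$ are at least $s_k$ apart. By (10), any estimate within $2\sqrt\epsilon$ of $\mathbf x^\star$ identifies $v_k$: choose the point nearest to its last block.

**Step 4: Fixing the schedule.** Run the protocol on the random instance. By convexity of $\mathcal B$, its mean load is $T\boldsymbol\nu$ for some $\boldsymbol\nu\in\mathcal B$. Step 1 supplies one of our pairs and tolls $\mathbf c$ with

$$\boldsymbol\nu^\top\mathbf c\le1,\qquad d_{\mathbf c}(\mathcal S,\mathcal S')>\Phi'\gamma_m.\tag{11}$$

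The duration plus the total toll of all messages has mean at most $2T$. Apply Markov's inequality to this sum and to the error. With probability at least $1/4$, the sum is at most $4T$ and agent 1 identifies $v_k$.

A *pattern* records the duration, the output slot of agent 1, and who sends over which link in each slot. The number of patterns of duration at most $4T$ does not depend on $l$. We can therefore fix the seed, the other pairs' maps, and a pattern whose duration plus toll is at most $4T$, with the following property. With probability at least some $p>0$ independent of $l$, the run follows this pattern and identifies $v_k$.

Force the protocol to follow the pattern on all inputs, suppressing extra messages and sending zeros in place of missing ones. It still identifies $v_k$ with probability at least $p$.

**Step 5: Two-party simulation.** An *event* is a vertex together with a slot of the run. Draw an arc from each event to the next one at the same vertex, and from the sending to the receipt of each message.

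The *depth* of an event is the largest $j$ such that a directed path ending there contains $j$ events located in $\mathcal S',\mathcal S,\mathcal S',\dots$, in this order. Depth never decreases along arcs. By maximality, it is odd at events in $\mathcal S'$ and even at events in $\mathcal S$.

Give Alice the maps of even index and Bob those of odd index. Let $Y_{j+1}$ list the messages sent at depth $j$, including the guess for $v_k$ if it is made at that depth. Alice knows every cost outside $\mathcal S'$. For even $j$, she can therefore compute $Y_{j+1}$ from $Y_1,\dots,Y_j$, processing events chronologically. Bob can do so for odd $j$. Thus $Y_j$ is always produced by the party that does *not* hold $\pi_j$.

**Step 6: Pointer chasing.** Suppose all depths are below $k$. Let $Z_j:=(Y_1,\dots,Y_j,v_0,\dots,v_{j-1})$. The guess is a function of $Z_k$. Each $Z_j$ has entropy at most $B=O(l^2)$, with a constant independent of $l$.

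Let $\eta_j$ be the expected total variation distance from uniform of the law of $v_j$ given $Z_j$. Then $\eta_1=0$.

The holder of $\pi_j$ can extend $Z_j$ to $Z_{j+1}$ alone. So $Z_j$ is a two-party transcript, and the two inputs remain independent given $Z_j$. Consequently, the law of $v_{j+1}$ given $Z_{j+1}$ is the law of $\pi_{j+1}(v)$ given $Z_j$, evaluated at $v=v_j$. If $\Delta(Z_j,v)\in[0,1]$ denotes the distance of the latter law from uniform, then

$$\eta_{j+1}=\mathbb E\Delta(Z_j,v_j)\le\eta_j+\frac1n\sum_v\mathbb E\Delta(Z_j,v)\le\eta_j+\sqrt{B/n}.$$

The last step uses Pinsker's and Jensen's inequalities, together with $\sum_vI(\pi_{j+1}(v);Z_j)\le B$. This bound holds because the values of $\pi_{j+1}$ are independent.

The guess therefore succeeds with probability at most $1/n+k\sqrt{B/n}$. Since $n$ grows exponentially in $l$, this is below $p$ for large $l$, a contradiction.

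Hence some directed path crosses between $\mathcal S$ and $\mathcal S'$ at least $k-1$ times. Its latencies total at most the duration, and it uses no message twice. Therefore $(k-1)\,d_{\mathbf c}(\mathcal S,\mathcal S')\le4T$. By (9) and (11), $T\ge\Phi'\ln(1/\epsilon)/128$. Letting $\Phi'\uparrow\Phi^\star$ completes the proof. □
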